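\documentclass[review,letterpaper]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LP}{\operatorname{LP}}
\newcommand{\HLP}{\ensuremath{HLP_{MA}}}
\newcommand{\FZS}{\ensuremath{FZ\text{-}S}}
\newcommand{\TP}{\ensuremath{T\text{-}P}}
\newcommand{\TS}{\ensuremath{T\text{-}S}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Stronger formulations of nearly optimal size for Multiple Allocation Hub Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a formulation for the multiple allocation hub location problem on $n$ nodes with $O(n^3)$ variables and $O(n^4)$ constraints whose Linear Programming bound is never smaller, and is sometimes strictly larger, than that of the 4-index path formulation. A variant with 1- and 2-index variables has the same two properties, with exponentially many constraints that are separable in polynomial time. Fern\'andez and Zerega stated that $O(n^2)$ variables and polynomially many supermodular inequalities attain the 4-index bound. We show that their bound can be smaller by a factor of order $n$. We also prove that, if setup costs and demands appear only in the objective, any formulation with $K$ variables and $M$ inequalities that attains the 4-index bound has $K\log M\ge n^{3-o(1)}$ in the worst case. Our formulations have $K\log M=O(n^3\log n)$.
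\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a hub location problem (HLP), traffic between pairs of nodes is sent through a set of transfer facilities, the hubs, and travels between hubs at a discounted rate. Such models have been used for air transport, parcel delivery and telecommunications since the work of O'Kelly \cite{OK}. We consider the uncapacitated problem with multiple allocation (MA-HLP). Each hub has a setup cost, each origin-destination pair (commodity) chooses its hubs independently of the others, and the sum of setup and routing costs is minimized.

Formulations for the MA-HLP differ in their size and in the quality of their linear programming (LP) bounds. Those with 4-index path variables originate with Campbell \cite{Campbell}. They were tightened by Skorin-Kapov et al.\ \cite{SK}, and then by Hamacher et al.\ \cite{Ham} and Mar\'in et al.\ \cite{Marin}. The resulting model, \HLP, has $O(n^4)$ variables, and its LP bound is the usual benchmark. The flow formulation of Ernst and Krishnamoorthy \cite{EK} has $O(n^3)$ variables, but the known 3-index models give weaker bounds; see the recent account by Espejo et al.\ \cite{Espejo}, which also reviews cutting planes for \HLP. Benders reformulations \cite{Camargo,CCL} keep exactly the bound of \HLP\ with few variables and exponentially many constraints.

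Garc\'ia et al.\ \cite{Garcia} and Contreras and Fern\'andez \cite{CF} obtained formulations with $O(n^2)$ variables and polynomially many constraints, of radius or supermodular type. Fern\'andez and Zerega \cite{FZ} reinforced the latter. Their main result states that the reinforced model, \FZS, has the same LP bound as \HLP.

In this paper we show that this equality fails, and we determine, up to a factor $n^{o(1)}$, how many variables are needed to reach the bound of \HLP. For each $b\in\{1,\dots,n\}$ we construct a formulation \TS\ with $O(n^3/b)$ variables and $n^{O(b)}$ constraints whose bound is at least that of \HLP\ (Theorem~\ref{thm:main}). For $b=1$ it is, to our knowledge, the first 3-index formulation of polynomial size with this guarantee. For $b=\lceil n/2\rceil$ it uses 1- and 2-index variables only. In both cases the bound can be strictly larger than that of \HLP, and hence than that of its Benders reformulations. We then prove that this trade-off between variables and constraints is nearly optimal for every $b$, among formulations whose constraints do not involve setup costs or demands (Theorem~\ref{thm:lower}). Table~\ref{tab} summarizes the comparison.

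\begin{table}[ht]
\centering
\begin{tabular}{llll}
Formulation & Variables & Constraints & LP bound relative to \HLP\\ \hline
\HLP\ \cite{Ham,Marin} & $O(n^4)$ & polynomial & equal\\
Flow formulation \cite{EK} & $O(n^3)$ & polynomial & weaker\\
Benders \cite{Camargo,CCL} & $O(n^2)$ & exponential & equal\\
\FZS\ \cite{FZ} & $O(n^2)$ & $O(n^4)$ & can be $\Omega(n)$ times smaller\\ \hline
\TS, $b=1$ & $O(n^3)$ & $O(n^4)$ & always $\ge$, sometimes $>$\\
\TS, $b=\lceil n/2\rceil$ & $O(n^2)$ & exponential & always $\ge$, sometimes $>$
\end{tabular}
\caption{Size and strength of formulations for the MA-HLP}\label{tab}
\end{table}

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:existing} recalls the path formulations, gives the counterexample for \FZS, and reinforces the path model with variables that describe shortest path trees. In Section~\ref{sec:new} we use these variables to eliminate the path variables. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} concludes.

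\section{Notation and problem definition}\label{sec:notation}

The network is complete, with node set $V$, $|V|=n$, and edge set $E$. The unit costs $c_{ij}\ge0$ satisfy $c_{ii}=0$ and the triangle inequality; they need not be symmetric. Opening a hub at $i\in V$ costs $f_i\ge0$. Commodity $r\in R$ has origin $o^r$, destination $d^r$ and demand $w^r\ge 0$. There is at most one commodity for each ordered pair of nodes, so $|R|\le n^2$.

We write $a^+=\max\{a,0\}$ and $z(S)=\sum_{i\in S}z_i$. For a formulation $F$, $\LP(F)$ denotes its optimal value when the binary variables are relaxed to $[0,1]$.

\subsection{Problem definition}

Let $0\le\alpha\le1$ be the interhub discount factor, and let $\gamma,\theta>\alpha$ be the access and distribution factors. By the triangle inequality it is enough to consider paths $o^r-i-j-d^r$, where the \emph{first hub} $i$ and the \emph{last hub} $j$ may coincide. The unit cost of such a path is
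\[
C_{rij}=\gamma c_{o^ri}+\alpha c_{ij}+\theta c_{jd^r}.
\]
Unlike \cite{FZ}, we do not include the demand in $C_{rij}$. For a nonempty set of hubs $S\subseteq V$, let $\rho_r(S)=\min_{i,j\in S}C_{rij}$. The MA-HLP asks for a set $S$ that minimizes $f(S)+\sum_{r\in R}w^r\rho_r(S)$.

In all the formulations below, the binary variable $z_i$ indicates whether $i$ is a hub. We call a formulation \emph{valid} if it excludes $z=0$ and if fixing $z$ to the incidence vector of any $S\ne\emptyset$ gives the optimal value $f(S)+\sum_r w^r\rho_r(S)$.

\section{Existing formulations for the MA-HLP}\label{sec:existing}

\subsection{Formulations with path variables}

Let $X_{rij}$ be the fraction of commodity $r$ with first hub $i$ and last hub $j$. The formulation of \cite{SK} is
\begin{subequations}
\begin{align}
(SK)\qquad\min\ &\sum_{i\in V}f_iz_i+\sum_{r\in R}w^r\sum_{i,j\in V}C_{rij}X_{rij}\label{obj}\\
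\text{s.t. }&\sum_{i,j\in V}X_{rij}=1&&r\in R\label{all}\\
&\sum_{j\in V}X_{rij}\le z_i&&r\in R,\ i\in V\label{first}\\
&\sum_{i\in V}X_{rij}\le z_j&&r\in R,\ j\in V\label{last}\\
&z\in\{0,1\}^V,\ X\ge0.\notag
\end{align}
\end{subequations}
Formulation \HLP\ \cite{Ham,Marin} replaces \eqref{first} and \eqref{last} by the stronger constraints
\begin{equation}\label{merged}
X_{rii}+\sum_{j\ne i}(X_{rij}+X_{rji})\le z_i\qquad r\in R,\ i\in V.
\end{equation}
We need two elementary facts about these models. The first uses the shortcut argument familiar from transportation problems with metric costs.

\begin{lemma}\label{lem:uncross}
$\LP(SK)=\LP(\HLP)$.
\end{lemma}

\begin{proof}
Since \eqref{merged} implies \eqref{first} and \eqref{last}, we have $\LP(SK)\le\LP(\HLP)$. Conversely, let $(z,X)$ be feasible for the relaxation of $SK$ and fix $r$. Consider the compact set of nonnegative matrices that have the same row and column sums as $(X_{rij})_{i,j}$ and no larger routing cost. Let $Y$ be a member of maximum trace.

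Suppose that $Y_{ij}>0$ and $Y_{jk}>0$ with $i\ne j$ and $k\ne j$. Decrease both entries by a small $\tau>0$, and increase $Y_{ik}$ and $Y_{jj}$ by $\tau$. Row and column sums are preserved, the cost changes by $\tau\alpha(c_{ik}-c_{ij}-c_{jk})\le0$, and the trace increases. This is a contradiction.

Hence, for each $j$, row $j$ or column $j$ of $Y$ vanishes off the diagonal. The left-hand side of \eqref{merged} at node $j$ is then a row sum or a column sum of $Y$, and so is at most $z_j$.
\end{proof}

\begin{lemma}\label{lem:simple}
If $\sum_rw^r=1$, then
$\LP(\HLP)\ge\min\{C_{rij}+f(\{i,j\}):\ w^r>0,\ i,j\in V\}$.
\end{lemma}

\begin{proof}
Multiplying \eqref{merged} by $f_i$ and summing over $i$ gives $\sum_if_iz_i\ge\sum_{i,j}f(\{i,j\})X_{rij}$ for each $r$. Thus \eqref{obj} is at least $\sum_rw^r\sum_{i,j}\bigl(C_{rij}+f(\{i,j\})\bigr)X_{rij}$, and \eqref{all} gives the result.
\end{proof}

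\subsection{The supermodular formulation \FZS}

For $e=ij\in E$, let $F_{re}=\min\{C_{rij},C_{rji}\}$. Let $H_{ri}=C_{rii}$, and let $E^r$ be the set of edges $e=ij$ with $F_{re}<\min\{H_{ri},H_{rj}\}$. Formulation \FZS\ has binary edge variables $y_e$ and routing cost variables $\eta^r\ge0$. In terms of unit costs it reads
\begin{subequations}
\begin{align}
(\FZS)\qquad\min\ &\sum_{i\in V}f_iz_i+\sum_{r\in R}w^r\eta^r\notag\\
\text{s.t. }&\eta^r\ge v-\sum_{e\in E^r}(v-F_{re})^+y_e-\sum_{i\in V^r}(v-H_{ri})^+z_i&&r\in R,\ v\in\mathcal V^r\label{fz}\\
&y_e\le z_i,\quad y_e\le z_j&&e=ij\in E.
\end{align}
\end{subequations}
Here $V^r\subseteq V$ and the finite set of routing values $\mathcal V^r$ are specified in \cite{FZ}; what follows holds for any choice of them. Proposition~1 and Corollary~1 of \cite{FZ} together assert that $\LP(\FZS)=\LP(\HLP)$ on instances whose optimal solutions have at least two hubs.

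Consider the following instances. Let $\gamma=\theta=1$, $\alpha<1$, $k\ge2$ and $(1-\alpha)D>4$. Split $n=2k$ nodes into two sets $V_1,V_2$ of size $k$. Distinct nodes are at distance $1$ within a set and at distance $D$ across the sets. Every pair in $V_1\times V_2$ is a commodity of demand $1/k^2$, and $f_i=(1-\alpha)D/2$ for all $i$.

\begin{proposition}\label{prop:counter}
On these instances every optimal solution has at least two hubs, and
\[
\LP(\HLP)\ge D,\qquad \LP(\FZS)\le\Bigl(\alpha+\frac{1-\alpha}{k}\Bigr)D+2.
\]
\end{proposition}

\begin{proof}
A solution with a single hub $i$ costs at least $f_i+D>D+2$. One hub in each set costs at most $(1-\alpha)D+\alpha D+2=D+2$. This proves the first claim. We have $C_{rii}\ge D$, and $C_{rij}+f_i+f_j\ge\alpha D+(1-\alpha)D$ for $i\neq j$. So Lemma~\ref{lem:simple} gives $\LP(\HLP)\ge D$.

For \FZS, set $z_i=1/k^2$ for all $i$. Set $y_e=1/k^2$ on the $k^2$ edges between $V_1$ and $V_2$, and $y_e=0$ elsewhere. Each of these $k^2$ edges has $F_{re}\le\alpha D+2<D$, so it belongs to $E^r$. For every real $v$, the right-hand side of \eqref{fz} is therefore at most $v-(v-\alpha D-2)=\alpha D+2$. Taking $\eta^r=\alpha D+2$ gives a feasible point of the stated value.
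\end{proof}

With four nodes, $\alpha=1/2$ and $D=20$, we obtain $\LP(\FZS)\le17<20\le\LP(\HLP)$. With $\alpha=1/k$ and $D=5k$, the ratio of the two bounds is below $5/n$.

\begin{remark}
The step of \cite{FZ} that fails is Lemma~3. It routes each commodity greedily, sending $y_e$ units over each cheap edge $e$, and asserts that at most $z_i$ units pass through node $i$. At the point above, $1/k$ units pass through each node, while $z_i=1/k^2$. This concerns the LP bound only, and not the use of \FZS\ as an integer program.
\end{remark}

\subsection{A reinforcement of $SK$}

Greedy routing fails because each path uses capacity at two hubs. We therefore divide the capacity of each last hub among the first hubs, in a way that depends on the origin but not on the destination. This is possible because the cheapest way to reach a hub from a given origin does not depend on where the flow goes next. The same property underlies the single assignment formulations of two-level facility location \cite{Chardaire,Gendron}. We use one copy of their assignment variables for each origin, and we aggregate these variables over sets of first hubs.

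Let $\cI$ be a partition of $V$ into \emph{blocks}. For $o,j\in V$ and $I\in\cI$, the continuous variable $t_{oIj}$ indicates that hub $j$ is reached from $o$ through a first hub in $I$. The tree-based path formulation is
\begin{subequations}
\begin{align}
(\TP)\qquad\min\ &\eqref{obj}\quad\text{s.t. }\eqref{all},\ \eqref{first},\notag\\
&\sum_{i\in I}X_{rij}\le t_{o^rIj}&&r\in R,\ I\in\cI,\ j\in V\label{link}\\
&\sum_{I\in\cI}t_{oIj}\le z_j&&o,j\in V\label{tree}\\
&z\in\{0,1\}^V,\ X\ge0,\ t\ge0.\notag
\end{align}
\end{subequations}

\begin{proposition}\label{prop:TP}
For every partition $\cI$, formulation \TP\ is valid and $\LP(\TP)\ge\LP(\HLP)$.
\end{proposition}

\begin{proof}
Summing \eqref{link} over $I$ and using \eqref{tree} gives \eqref{last}. Hence $\LP(\TP)\ge\LP(SK)=\LP(\HLP)$ by Lemma~\ref{lem:uncross}. It also follows that, if $z$ is the incidence vector of $S$, only paths with both hubs in $S$ carry flow. So $S\ne\emptyset$, and commodity $r$ pays at least $\rho_r(S)$ per unit.

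Conversely, let $S\ne\emptyset$. For $o\in V$ and $j\in S$, choose $i(o,j)\in S$ minimizing $\gamma c_{oi}+\alpha c_{ij}$. Set $t_{oIj}=1$ if $j\in S$ and $i(o,j)\in I$, and $t_{oIj}=0$ otherwise. If $j$ is the last hub of an optimal path for $r$, then the path with hubs $i(o^r,j)$ and $j$ is optimal as well. Routing each commodity on such a path satisfies all the constraints.
\end{proof}

\section{A tree-based supermodular formulation}\label{sec:new}

Once $z$ and $t$ are fixed, the paths of a commodity that start in different blocks are linked only by \eqref{all}. We can therefore replace the path variables of each block by two variables: the fraction $u_{rI}$ of commodity $r$ whose first hub lies in $I$, and the contribution $\eta_{rI}$ of this fraction to the unit routing cost.

The inequalities that bound $\eta_{rI}$ are indexed by a finite set $\Pi_{rI}\subset\mathbb R^I$. It consists of the vectors $\pi$ that can be built one coordinate at a time, in some order, each by one of the rules
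\begin{equation}\label{rules}
\pi_i=C_{rij},\qquad \pi_i=\pi_{i'},\qquad \pi_i=\pi_{i'}-C_{ri'j}+C_{rij},
\end{equation}
where $j\in V$ and $\pi_{i'}$ has already been defined. There are at most $|I|(n+1)$ possible rules for each coordinate, and the chosen rules determine $\pi$. Hence
\begin{equation}\label{count}
|\Pi_{rI}|\le\bigl(|I|(n+1)\bigr)^{|I|}.
\end{equation}
For $\pi\in\mathbb R^I$, let $\hat\pi=\max_{i\in I}\pi_i$ and $\beta_{rj}(\pi)=\max_{i\in I}(\pi_i-C_{rij})^+$. The formulation is
\begin{subequations}
\begin{align}
(\TS)\quad\min\ &\sum_{i\in V}f_iz_i+\sum_{r\in R}w^r\sum_{I\in\cI}\eta_{rI}\notag\\
\text{s.t. }&\sum_{I\in\cI}u_{rI}=1&&r\in R\label{u1}\\
&u_{rI}\le z(I),\quad u_{rI}\le\sum_{j\in V}t_{o^rIj}&&r\in R,\ I\in\cI\label{u2}\\
&\eta_{rI}\ge\hat\pi u_{rI}-\sum_{i\in I}(\hat\pi-\pi_i)z_i-\sum_{j\in V}\beta_{rj}(\pi)t_{o^rIj}&&r\in R,\ I\in\cI,\ \pi\in\Pi_{rI}\label{cut}\\
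&\sum_{I\in\cI}t_{oIj}\le z_j&&o,j\in V\tag{\ref{tree}}\\
&z\in\{0,1\}^V,\ u\ge0,\ t\ge0.\notag
\end{align}
\end{subequations}

When the blocks are singletons, only the first rule in \eqref{rules} applies, and \eqref{cut} becomes
\begin{equation}\label{cut1}
\eta_{ri}\ge C_{rik}\,u_{ri}-\sum_{j\in V}(C_{rik}-C_{rij})^+\,t_{o^rij}\qquad r\in R,\ i,k\in V.
\end{equation}
These are supermodular inequalities of the type used in \cite{CF,FZ}, written separately for each first hub and with the constant term multiplied by $u_{ri}$.

\subsection{Relating \TS\ and \TP}

\begin{lemma}\label{lem:transport}
Fix $r\in R$, $I\in\cI$, and nonnegative $z,t,u$ satisfying \eqref{u2}. The problem
\begin{equation}\label{transport}
\min_{X\ge0}\Bigl\{\sum_{i\in I,\,j\in V}C_{rij}X_{rij}:\ \sum_{i\in I,\,j\in V}X_{rij}=u_{rI},\ \ \sum_{j\in V}X_{rij}\le z_i\ \,\forall i\in I,\ \ \sum_{i\in I}X_{rij}\le t_{o^rIj}\ \,\forall j\in V\Bigr\}
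\end{equation}
is feasible, and its value is the largest right-hand side of \eqref{cut} over $\pi\in\Pi_{rI}$.
\end{lemma}

\begin{proof}
Write $u=u_{rI}$ and $t_j=t_{o^rIj}$. If $u=0$, then $X=0$ is feasible. Otherwise $X_{rij}=uz_it_j/(z(I)\,t(V))$ is feasible by \eqref{u2}.

Let $v$ be the multiplier of the equation, and write those of the inequalities as $v-\pi_i$ and $\beta_j$. The dual problem is to maximize
\[
vu-\sum_{i\in I}(v-\pi_i)z_i-\sum_{j\in V}\beta_jt_j
\quad\text{subject to}\quad \pi_i\le v,\quad \pi_i-\beta_j\le C_{rij},\quad\beta_j\ge0\quad(i\in I,\ j\in V).
\]
The objective coefficients of $v$ and $\beta_j$ are $u-z(I)\le0$ and $-t_j\le0$. For fixed $\pi$ it is therefore optimal to take $v=\hat\pi$ and $\beta_j=\beta_{rj}(\pi)$, which gives the right-hand side of \eqref{cut}. It remains to find an optimal dual solution with $\pi\in\Pi_{rI}$.

The dual polyhedron contains no line, so it has an optimal vertex. Form a graph with one node for each dual variable, and a root. Join $\pi_i$ to $v$ if $\pi_i=v$, join $\pi_i$ to $\beta_j$ if $\pi_i-\beta_j=C_{rij}$, and join $\beta_j$ to the root if $\beta_j=0$. At a vertex this graph is connected. Otherwise, the variables in a component without the root could all be shifted by a small common amount in either direction.

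Take a spanning tree. On the path from $\pi_i$ to the root, the next two nodes are $(\beta_j,\text{root})$, $(v,\pi_{i'})$ or $(\beta_j,\pi_{i'})$. These cases give the three rules in \eqref{rules}, with the coordinates ordered by depth in the tree.
\end{proof}

\begin{theorem}\label{thm:main}
For every partition $\cI$, formulation \TS\ is valid and
\[
\LP(\TS)=\LP(\TP)\ge\LP(\HLP).
\]
If $\cI$ has $\lceil n/b\rceil$ blocks of size at most $b$, then \TS\ has $O(n^3/b)$ variables and $n^{O(b)}$ constraints, which can be separated in polynomial time. In particular:
\begin{itemize}
\item[(i)] For $b=1$ there are $O(n^3)$ variables and $O(n^4)$ constraints. After the costs have been sorted once, separation takes $O(n^2)$ time per commodity.
\item[(ii)] For $b=\lceil n/2\rceil$ there are $O(n^2)$ variables.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $z\in[0,1]^V$ and $t\ge0$ satisfying \eqref{tree}. If $X$ satisfies the constraints of \TP, set
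\[
u_{rI}=\sum_{i\in I,\,j\in V}X_{rij},\qquad \eta_{rI}=\sum_{i\in I,\,j\in V}C_{rij}X_{rij}.
\]
Then \eqref{u1} and \eqref{u2} hold, \eqref{cut} holds by Lemma~\ref{lem:transport}, and the objective value is unchanged. Conversely, let $(u,\eta)$ satisfy the constraints of \TS, and take an optimal solution of \eqref{transport} for each $r$ and $I$. Together these solutions satisfy \eqref{all}, \eqref{first} and \eqref{link}. By Lemma~\ref{lem:transport} the objective value does not increase. Thus the two formulations have the same value for every fixed $z$, and Proposition~\ref{prop:TP} gives validity and the bound.

There are $n+(n^2+2|R|)|\cI|$ variables, and the number of constraints follows from \eqref{count}. All constraints other than \eqref{cut} can be checked directly. If they hold, an optimal dual vertex of \eqref{transport} gives a most violated inequality \eqref{cut}. For $b=1$, the right-hand side of \eqref{cut1} is the value at $v=C_{rik}$ of the concave function $vu_{ri}-\sum_j(v-C_{rij})^+t_{o^rij}$. Scan the nodes $j$ by nondecreasing $C_{rij}$. The maximum is attained at the first node at which the running sum of the $t_{o^rij}$ reaches $u_{ri}$. This takes $O(n)$ time for each $i$.
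\end{proof}

\begin{remark}
The proofs of Lemma~\ref{lem:uncross}, Proposition~\ref{prop:TP} and Theorem~\ref{thm:main} never change $z$. Validity and the comparison of bounds therefore persist under additional constraints on $z$, such as $z(V)=p$ in the $p$-hub median problem.
\end{remark}

\subsection{An instance with a strictly larger bound}

Let $c$ be the shortest path distance on the cycle $1,3',2,1',3,2'$ with edges of unit length, so that $i'$ is opposite to $i$. Let $\alpha=1/2$ and $\gamma=\theta=1$. The commodities are the six ordered pairs of distinct nodes of $\{1,2,3\}$, with unit demands. The setup cost is $5$ at $1',2',3'$ and $48$ at $1,2,3$.

\begin{proposition}\label{prop:strict}
This instance has optimal value $24$, and $\LP(\HLP)\le22.5$. If $1',2',3'$ lie in three different blocks, then $\LP(\TS)=24$. If they lie in two different blocks, then $\LP(\TS)\ge23$.
\end{proposition}

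\begin{proof}
Consider the commodity $r=(o,d)$, and let $m$ be the third node of $\{1,2,3\}$. Its unit costs, with the first hub indexing the rows, are
\[
\begin{array}{c|ccc}
&m'&d'&o'\\\hline
m'&2&5&3\\
d'&3&4&3\\
o'&5&7&4
\end{array}
\]
Opening $1'$ and $2'$ costs $10+4\cdot2+2\cdot3=24$. The point with $z_{1'}=z_{2'}=z_{3'}=1/2$ and $X_{rm'm'}=X_{rd'o'}=1/2$ for all $r$ satisfies \eqref{all} and \eqref{merged}, and it costs $7.5+15=22.5$.

Now take any point of the relaxation of \TP. Put $Z=z(\{1',2',3'\})$ and $\zeta=z(\{1,2,3\})$. At most $2\zeta$ units of commodity $r$ use a hub in $\{1,2,3\}$. Its routing cost is therefore at least
\[
4-8\zeta-(X_{rm'm'}+X_{rm'o'})-(X_{rm'm'}+X_{rd'm'})-X_{rd'o'}\ \ge\ 4-8\zeta-2z_{m'}-X_{rd'o'}.
\]
Adding the six commodities and the setup cost $5Z+48\zeta$, we see that the objective is at least
\[
24+\sum_{o=1}^3\Bigl(z_{o'}-\sum_{d\ne o}X_{(o,d)d'o'}\Bigr).
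\]
The inner sum has two terms. If their first hubs lie in different blocks, the expression in parentheses is nonnegative by \eqref{link} and \eqref{tree}. In any case it is at least $-z_{o'}\ge-1$. The two first hubs share a block for no origin in the case of three blocks, and for one origin in the case of two. Theorem~\ref{thm:main} completes the proof.
\end{proof}

Thus both formulations (i) and (ii) of Theorem~\ref{thm:main} can improve strictly on \HLP.

\section{A lower bound on the size of strong formulations}\label{sec:lower}

We now show that no other choice of variables gives substantially smaller formulations. Fix a network, the factors $\alpha,\gamma,\theta$, and the origin-destination pairs. A \emph{relaxation with $K$ variables and $M$ inequalities} consists of a polyhedron $\cX\subseteq\mathbb R^K$, defined by $M$ inequalities and any number of equations, together with affine functions $z_i(x)$, $i\in V$, and $\eta_r(x)$, $r\in R$. We require that for every $S\subseteq V$ with $|S|\ge2$ there is a point $x^S\in\cX$ such that $z(x^S)$ is the incidence vector of $S$ and $\eta_r(x^S)=\rho_r(S)$ for all $r$. The \emph{bound} of the relaxation for setup costs $f$ and demands $w$ is
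\[
\inf_{x\in\cX}\ \sum_{i\in V}f_iz_i(x)+\sum_{r\in R}w^r\eta_r(x).
\]
The LP relaxations of $SK$, \HLP, \FZS\ (with $V^r=V$), \TP\ and \TS\ are of this form. The polyhedron may depend arbitrarily on the network, but not on $f$ or $w$.

\begin{theorem}\label{thm:lower}
Let $0<\alpha<\min\{\gamma,\theta\}$ and $0<\delta<1$. There are constants $\varepsilon,\kappa>0$, and networks with symmetric costs and arbitrarily many nodes $n$, with the following property. If a relaxation with $K$ variables and $M$ inequalities has bound at least $(1-\varepsilon)\LP(\HLP)$ for all $f,w\ge0$, then
\[
(K+1)\ln(2M+2)\ge\kappa\,n^{3-\delta}.
\]
\end{theorem}

Conforti et al.\ \cite{CDF} proved lower bounds on the number of variables for unions of polytopes by counting faces; their bounds are linear in the dimension. Our proof starts instead from Farkas' lemma, as in \cite{Yan,BFPS}. We split the slacks of certain valid inequalities into many pieces and show that these pieces span a space of large dimension. For the last step we use orthogonal test functions, in the spirit of the pattern matrix method \cite{Sherstov}. They are built from a dual polynomial for the OR function (compare \cite{Spalek}) and from the set systems of Nisan and Wigderson \cite{NW}.

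\subsection{Test functions}

Fix an integer $h\ge\max\{2,1/\delta\}$, and put $L=4^{h+1}$ and $k=(h-1)L$.

\begin{lemma}\label{lem:mu}
There is a function $\mu:\{0,\dots,k\}\to\mathbb R$ with $\mu(0)=1$ such that
\begin{itemize}
\item[(i)] $\sum_m\mu(m)\varphi(m)=0$ for every polynomial $\varphi$ of degree less than $h$;
\item[(ii)] $\bigl(\sum_{m\ge2}m|\mu(m)|\bigr)\bigl(\sum_{m\ge2}|\mu(m)|\bigr)\le1/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A=\{0,1,L,2L,\dots,(h-1)L\}$. Set $\mu=0$ outside $A$ and
\[
\mu(m)=\frac{(h-1)!\,L^{h-1}}{\prod_{m'\in A\setminus\{m\}}(m'-m)}\qquad(m\in A).
\]
Then $\mu(0)=1$. The sum in (i) is a multiple of the divided difference of $\varphi$ on the $h+1$ points of $A$, so it vanishes. For $1\le j\le h-1$ we have $|\mu(jL)|=\binom{h-1}{j}/(jL-1)$. The first factor in (ii) is thus at most $2^h$, and the second is at most $2^h/L$.
\end{proof}

Let $p\ge k$ be a prime and let $\Omega=\{0,\dots,k-1\}\times\mathbb F_p$. Let $\cP$ be the family of graphs, over $\{0,\dots,k-1\}$, of the polynomials over $\mathbb F_p$ of degree less than $h$. It consists of $N=p^h$ subsets of $\Omega$ of size $k$, any two of which share fewer than $h$ elements. For $P\in\cP$ and $U\subseteq\Omega$, define
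\[
\chi_P(U)=2^k\binom{k}{|P\cap U|}^{-1}\mu(|P\cap U|).
\]
If $U$ is a uniformly random subset of $\Omega$, then for any function $\varphi$,
\begin{equation}\label{chi}
\Ex\bigl[\chi_P(U)\,\varphi(|P\cap U|)\bigr]=\sum_m\mu(m)\varphi(m).
\end{equation}
The same identity holds with $|\chi_P|$ and $|\mu|$ in place of $\chi_P$ and $\mu$.

\begin{lemma}\label{lem:orth}
$\Ex[\chi_P(U)\chi_{P'}(U)]=0$ for distinct $P,P'\in\cP$.
\end{lemma}

\begin{proof}
For $J\subseteq P\cap P'$, the probability that $J\subseteq U$ given $|P\cap U|=m$ is a polynomial in $m$ of degree $|J|<h$. By \eqref{chi} and Lemma~\ref{lem:mu}(i), $\Ex[\chi_P\one_{J\subseteq U}]=0$. These indicators span all functions of $U\cap P\cap P'$. So $\chi_P$ has conditional mean zero given $U\cap P\cap P'$. Under the same conditioning, $\chi_P$ and $\chi_{P'}$ are independent.
\end{proof}

\subsection{The network}

Let $q=p^{h-1}$. The network has two sides. The left side contains an origin $o_P$ for each $P\in\cP$, a node $a_0$, and nodes $a_{g\omega}$ for $g\in\{1,\dots,q\}$ and $\omega\in\Omega$. The right side likewise contains destinations $d_P$, a node $b_0$, and nodes $b_{g\omega}$. We call $g$ the \emph{group} of $a_{g\omega}$ and $b_{g\omega}$. There are $n=2(N+1+kN)\le2(k+2)N$ nodes, and $R$ consists of the $N^2$ pairs $(o_P,d_Q)$.

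Since $\alpha<\min\{\gamma,\theta\}$, we can fix $D\ge1$ such that
\[
\min\{\gamma,\theta\}\,D\ \ge\ v^*:=\gamma+\theta+\alpha(D+1).
\]
The distances are symmetric and are defined as follows.
\begin{itemize}
\item Node $o_P$ is at distance $1$ from $a_0$ and from all $a_{g\omega}$ with $\omega\in P$. Node $d_Q$ is at distance $1$ from $b_0$ and from all $b_{g\omega}$ with $\omega\in Q$. Any other two nodes on the same side are at distance $2$.
\item Nodes $a_{g\omega}$ and $b_{g\omega'}$ of the same group are at distance $D$. Any other two nodes on opposite sides are at distance $D+1$.
\end{itemize}
The triangle inequality holds because distances lie in $[1,2]$ within a side and in $[D,D+1]$ across the sides.

Let $\cX$ be a relaxation for this network. For a group $g$ and sets $U,W\subseteq\Omega$, the \emph{test point} $(g,U,W)$ is the point $x^S$ with
\[
S=\{a_0,b_0\}\cup\{a_{g\omega}:\omega\in U\}\cup\{b_{g\omega}:\omega\in W\}.
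\]
We write $\Ex_g$ for the average over the test points of group $g$, with $U$ and $W$ independent and uniform. For a commodity $r=(o_P,d_Q)$ we put
\[
m=|P\cap U|,\qquad m'=|Q\cap W|,\qquad \chi_r=\chi_P(U)\chi_Q(W).
\]
By Lemma~\ref{lem:orth}, the $N^2$ functions $\chi_r$ are pairwise orthogonal with respect to each $\Ex_g$. The number $B=\max|\chi_r|\ge1$ depends only on $h$. Set
\[
\varepsilon_0=\frac1{32B},\qquad \varepsilon=\frac{\alpha\varepsilon_0}{v^*},
\]
and assume from now on that $\cX$ satisfies the hypothesis of Theorem~\ref{thm:lower} with this $\varepsilon$.

\begin{lemma}\label{lem:slack}
For every $r\in R$ and $\sigma\in\{0,1\}^q$ there is an affine function $\Phi_{r\sigma}$, nonnegative on $\cX$, whose value at the test point $(g,U,W)$ is
\begin{equation}\label{slack}
\Phi_{r\sigma}=\varepsilon_0-\one_{mm'>0}+\begin{cases}m&\text{if }\sigma_g=0,\\ m'&\text{if }\sigma_g=1.\end{cases}
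\end{equation}
\end{lemma}

\begin{proof}
Let $r=(o_P,d_Q)$, and consider first the paths whose hubs are neither origins nor destinations. Call such a path \emph{cheap} if its first hub is $a_{g\omega}$ and its last hub is $b_{g\omega'}$, for some $g$, $\omega\in P$ and $\omega'\in Q$. A cheap path costs $v^*-\alpha$, and the path through $a_0$ and $b_0$ costs $v^*$.

Every such path that is not cheap costs at least $v^*$. If its access or distribution arc joins the two sides, this follows from the choice of $D$. Otherwise its three arcs have lengths at least $1$, $D$ and $1$, and one of them is longer by a unit. Hence $\eta_r=v^*-\alpha\one_{mm'>0}$ at the test points.

Give $r$ demand $1$ and all other commodities demand $0$. Give all origins and destinations setup cost $v^*$. In group $g$, give setup cost $\alpha$ to the nodes $a_{g\omega}$, $\omega\in P$, if $\sigma_g=0$, and to the nodes $b_{g\omega}$, $\omega\in Q$, if $\sigma_g=1$. All other setup costs are $0$. Every cheap path has a hub of cost $\alpha$, so $\LP(\HLP)\ge v^*$ by Lemma~\ref{lem:simple}. Therefore
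\[
\Phi_{r\sigma}(x)=\frac1\alpha\Bigl(\sum_{i\in V}f_iz_i(x)+\eta_r(x)-(1-\varepsilon)v^*\Bigr)
\]
is nonnegative on $\cX$, and it takes the values \eqref{slack}.
\end{proof}

\subsection{Bounding the number of variables}

Let $Z_r$ be the set of test points with $\min\{m,m'\}\le1$, and put
\[
\Lambda=(k+1)\ln(2M+2)/\varepsilon_0.
\]
The next lemma extracts from some $\Phi_{r\sigma}$ one affine piece for each group, in such a way that the pieces overlap little.

\begin{lemma}\label{lem:local}
For every $r\in R$ there are $\sigma\in\{0,1\}^q$ and affine functions $\psi_{r1},\dots,\psi_{rq}$ such that, with $\Phi_r=\Phi_{r\sigma}$,
\begin{itemize}
\item[(i)] $0\le\psi_{rg}\le\Phi_r$ for all $g$, and $\sum_g\psi_{rg}\le\Lambda\Phi_r$, on $\cX$;
\item[(ii)] $\sum_g\Ex_g[(\Phi_r-\psi_{rg})\one_{Z_r}]\le8q\varepsilon_0$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $Z_r=Z^0\cup Z^1$, where
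\[
Z^0=\{m=0\}\cup\{m=1,\ m'\ge1\},\qquad Z^1=\{m'=0\}\cup\{m'=1,\ m\ge1\}.
\]
By \eqref{slack}, $\Phi_{r\sigma}=\varepsilon_0$ at the test points of group $g$ that lie in $Z^{\sigma_g}$, and $\Phi_{r\sigma}\le k+1$ at all test points.

Let $s_1,\dots,s_M$ be the slacks of the inequalities of $\cX$, and let $s_0\equiv1$. For $l=0,\dots,M$, define
\[
e_{lg}=\Ex_g[s_l\one_{Z_r}],\qquad \tau_l=\frac1\Lambda\sum_ge_{lg},\qquad J_l=\{g:e_{lg}>\tau_l\}.
\]
Then $|J_l|\le\Lambda$. Choose $\sigma$ uniformly at random and put $Y_{lg}=\Ex_g[s_l\one_{Z^{\sigma_g}}]$. For fixed $l$ these random variables are independent, $0\le Y_{lg}\le e_{lg}$, and $\Ex_\sigma Y_{lg}\ge e_{lg}/2$.

Suppose that $\tau_l>0$. Since $\exp(-y)\le1-y/2$ on $[0,1]$, for $g\notin J_l$ we have
\[
\Ex_\sigma\exp(-Y_{lg}/\tau_l)\le1-\frac{e_{lg}}{4\tau_l}\le\exp\Bigl(-\frac{e_{lg}}{4\tau_l}\Bigr).
\]
So $\exp\bigl(\sum_{g\notin J_l}(e_{lg}/4-Y_{lg})/\tau_l\bigr)$ has mean at most $1$. By Markov's inequality,
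\begin{equation}\label{tail}
\sum_{g\notin J_l}e_{lg}\le4\sum_gY_{lg}+4\tau_l\ln(2M+2)
\end{equation}
fails with probability at most $1/(2M+2)$. If $\tau_l=0$, then \eqref{tail} always holds. We can thus fix a $\sigma$ for which \eqref{tail} holds for all $M+1$ values of $l$.

By Farkas' lemma, $\Phi_r=\sum_{l=0}^M\lambda_ls_l$ on $\cX$ for some $\lambda\ge0$. Define $\psi_{rg}=\sum_{l:\,g\in J_l}\lambda_ls_l$. Then (i) holds because $|J_l|\le\Lambda$. The left-hand side of (ii) equals $\sum_l\lambda_l\sum_{g\notin J_l}e_{lg}$. By \eqref{tail}, this is at most
\[
4\sum_g\Ex_g[\Phi_r\one_{Z^{\sigma_g}}]+\frac{4\ln(2M+2)}{\Lambda}\sum_g\Ex_g[\Phi_r\one_{Z_r}]\le4q\varepsilon_0+4q\varepsilon_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider the square matrix $\Gamma$ of order $qN^2$ with entries
\[
\Gamma_{(r,g),(r',g')}=\Ex_{g'}[\psi_{rg}\,\chi_{r'}].
\]
Its rows are the images of affine functions on $\mathbb R^K$ under one linear map. Hence $\operatorname{rank}\Gamma\le K+1$.

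We first bound the trace. Since $\sum_m\mu(m)=0$, identity \eqref{chi} shows that $\chi_r$ is orthogonal to every function of $m$ alone or of $m'$ alone. So \eqref{slack} gives
\[
\Ex_g[\Phi_r\chi_r]=-\Bigl(\sum_{m\ge1}\mu(m)\Bigr)^2=-1.
\]
At a test point of group $g$ outside $Z_r$ we have $m,m'\ge2$. There $0\le\Phi_r-\psi_{rg}\le\Phi_r$, and $\Phi_r$ is at most $m$ if $\sigma_g=0$ and at most $m'$ if $\sigma_g=1$. By Lemma~\ref{lem:mu}(ii), these points contribute at most $1/4$ in absolute value to $\Ex_g[(\Phi_r-\psi_{rg})\chi_r]$. Therefore
\[
\Gamma_{(r,g),(r,g)}\le-1+\tfrac14+B\,\Ex_g[(\Phi_r-\psi_{rg})\one_{Z_r}].
\]
Summing over $g$ and $r$, and using Lemma~\ref{lem:local}(ii) with $8\varepsilon_0B=1/4$, we obtain $\operatorname{tr}\Gamma\le-qN^2/2$.

Next we bound the Frobenius norm. The functions $\chi_{r'}$ are orthogonal and have norm at most $B$. Bessel's inequality gives
\[
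\sum_{r'}\Gamma_{(r,g),(r',g')}^2\le B^2\,\Ex_{g'}[\psi_{rg}^2].
\]
By Lemma~\ref{lem:local}(i), $\sum_g\psi_{rg}^2\le\Lambda\Phi_r^2\le\Lambda(k+1)^2$ at every test point. Summing over $g$, $g'$ and $r$ gives $\|\Gamma\|_F^2\le qN^2B^2\Lambda(k+1)^2$.

The absolute value of the trace is at most the sum of the singular values, so $(\operatorname{tr}\Gamma)^2\le\operatorname{rank}\Gamma\cdot\|\Gamma\|_F^2$. We conclude that
\[
K+1\ \ge\ \frac{qN^2}{4B^2\Lambda(k+1)^2}\ =\ \frac{N^{3-1/h}}{128B^3(k+1)^3\ln(2M+2)}.
\]
The constants $B$, $k$ and $\varepsilon$ do not depend on $p$. Since $N\ge n/(2k+4)$ and $1/h\le\delta$, and $p$ can be any large prime, the theorem follows.
\end{proof}

\begin{corollary}
Let $\alpha>0$, and consider a family of relaxations, one for each network, whose bounds are at least $\LP(\HLP)$ for all $f,w\ge0$. For every $\delta\in(0,1)$ the following hold in the worst case, for infinitely many $n$. If the family has polynomially many inequalities, then it has $\Omega(n^{3-\delta})$ variables. If it has $O(n^2)$ variables, then it has $2^{\Omega(n^{1-\delta})}$ inequalities.
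\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $\delta/2$ for the first claim and with $\delta$ for the second.
\end{proof}

The formulations of Theorem~\ref{thm:main} have $K\ln M=O(n^3\log n)$ for every $b$, so the exponent $3$ is best possible. The corollary also shows that no polynomial family of additional valid inequalities, independent of $f$ and $w$, can raise the bound of \FZS\ to that of \HLP\ on all instances.

\begin{remark}
Some restriction on how the constraints depend on the data is necessary. Otherwise one could compute $\LP(\HLP)$ in advance and impose it as a lower bound on the objective of any valid formulation. Our restriction leaves out formulations such as that of \cite{EK}, in which the demands occur in the constraints. Theorem~\ref{thm:lower} makes no claim about those.
\end{remark}

\section{Conclusions}\label{sec:concl}

The LP bound of the 4-index formulation of the MA-HLP can be attained, and on some instances exceeded, with $O(n^3)$ variables and polynomially many supermodular inequalities. The same holds with $O(n^2)$ variables and an exponential family of inequalities that is separated by solving transportation problems. The combination stated in \cite{FZ}, with $O(n^2)$ variables and polynomially many inequalities, is not achieved by \FZS, nor by any formulation whose constraints are independent of setup costs and demands.

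Our results concern size and LP bounds, and we have not carried out computational experiments. It remains to test \TS\ in branch-and-cut and to study how the blocks should be chosen. It is also open whether the lower bound for attaining $\LP(\HLP)$ extends to formulations whose constraints depend on the demands.

\begin{thebibliography}{99}

\bibitem{BFPS} G. Braun, S. Fiorini, S. Pokutta, D. Steurer. Approximation limits of linear programs (beyond hierarchies). \emph{Mathematics of Operations Research} 40, 2015.

\bibitem{Camargo} R. S. de Camargo, G. Miranda, H. P. Luna. Benders decomposition for the uncapacitated multiple allocation hub location problem. \emph{Computers \& Operations Research} 35, 2008.

\bibitem{Campbell} J. F. Campbell. Integer programming formulations of discrete hub location problems. \emph{European Journal of Operational Research} 72, 1994.

\bibitem{Chardaire} P. Chardaire, J.-L. Lutton, A. Sutter. Upper and lower bounds for the two-level simple plant location problem. \emph{Annals of Operations Research} 86, 1999.

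\bibitem{CDF} M. Conforti, M. Di Summa, Y. Faenza. Balas formulation for the union of polytopes is optimal. \emph{Mathematical Programming} 180, 2020. arXiv:1711.00891.

\bibitem{CCL} I. Contreras, J.-F. Cordeau, G. Laporte. Benders decomposition for large-scale uncapacitated hub location. \emph{Operations Research} 59, 2011.

\bibitem{CF} I. Contreras, E. Fern\'andez. Hub location as the minimization of a supermodular set function. \emph{Operations Research} 62, 2014.

\bibitem{EK} A. T. Ernst, M. Krishnamoorthy. Exact and heuristic algorithms for the uncapacitated multiple allocation $p$-hub median problem. \emph{European Journal of Operational Research} 104, 1998.

\bibitem{Espejo} I. Espejo, M. Landete, M. Leal, A. Mar\'in. Hub location problems with asymmetric allocation. arXiv:2604.10307, 2026.

\bibitem{FZ} E. Fern\'andez, N. Zerega. A strong formulation for Multiple Allocation Hub Location based on supermodular inequalities. arXiv:2510.25490, 2025.

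\bibitem{Garcia} S. Garc\'ia, M. Landete, A. Mar\'in. New formulation and a branch-and-cut algorithm for the multiple allocation $p$-hub median problem. \emph{European Journal of Operational Research} 220, 2012.

\bibitem{Gendron} B. Gendron, P.-V. Khuong, F. Semet. Comparison of formulations for the two-level uncapacitated facility location problem with single assignment constraints. \emph{Computers \& Operations Research} 86, 2017.

\bibitem{Ham} H. W. Hamacher, M. Labb\'e, S. Nickel, T. Sonneborn. Adapting polyhedral properties from facility to hub location problems. \emph{Discrete Applied Mathematics} 145, 2004.

\bibitem{Marin} A. Mar\'in, L. C\'anovas, M. Landete. New formulations for the uncapacitated multiple allocation hub location problem. \emph{European Journal of Operational Research} 172, 2006.

\bibitem{NW} N. Nisan, A. Wigderson. Hardness vs randomness. \emph{Journal of Computer and System Sciences} 49, 1994.

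\bibitem{OK} M. E. O'Kelly. The location of interacting hub facilities. \emph{Transportation Science} 20, 1986.

\bibitem{Sherstov} A. A. Sherstov. The pattern matrix method. \emph{SIAM Journal on Computing} 40, 2011.

\bibitem{SK} D. Skorin-Kapov, J. Skorin-Kapov, M. O'Kelly. Tight linear programming relaxations of uncapacitated $p$-hub median problems. \emph{European Journal of Operational Research} 94, 1996.

\bibitem{Spalek} R. \v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.

\bibitem{Yan} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences} 43, 1991.

\end{thebibliography}
\end{document}
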